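\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\AJ}{\mathrm{AJ}}
\newcommand{\IP}{\mathrm{IPCW}}
\newcommand{\MK}{\mathrm{M}}

\title{Worst-case efficiency of the Aalen--Johansen estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Aalen--Johansen estimator adds a Markov prediction to an inverse probability of censoring weighted (IPCW) estimator. We determine how much harm this prediction can do when the process is not Markov. If $\alpha$ is the probability that the censoring time precedes the target time, the worst-case ratio of the two asymptotic variances is exactly $1+(\kappa-1)\alpha$, where $\kappa<4$ depends only on the transition diagram and the target state. We identify all models with $\kappa=1$ and find the exact constant of the illness--death model, about $1.7085$. With $m$ transient states, the smallest value of $4-\kappa$ is of order $m^{-1/2}$ if no state can be revisited, but of order $2^{-m}$ if recovery is allowed. The largest factor by which a Markov calculation can understate the variance is of order $m^{1/2}$ and $2^m$, respectively. The main tool is a crossing inequality for iterated conditional expectations that take few values.
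\end{abstract}

\section{Background}\label{sec:back}

Let $Y$ be a multistate process on $\{0,\ldots,K\}$, and consider estimating $p_k(t)=\pr\{Y(t)=k\}$ from right-censored paths. With $N_{jl}$ counting the $j\to l$ transitions, define
\[
 \mathrm d\Lambda_{jl}(u)=\frac{\mathrm dE\{N_{jl}(u)\}}{p_j(u-)}\quad(j\ne l),\qquad
 P(s,t)=\prod_{s<u\le t}\{I+\mathrm d\Lambda(u)\},
\]
where the rows of $\Lambda$ sum to zero. The estimator of \citet{aalen1978} is the empirical version of $p(t)=P(0,t)^{\mathsf T}p(0)$. Neither this identity nor the consistency of the estimator requires the Markov property \citep{datta2001,glidden2002,overgaard2019}. Without that property, however, $P_{jk}(s,t)$ need not equal $\pr\{Y(t)=k\mid Y(s)=j\}$.

\citet{mao2026} showed that the Aalen--Johansen is an augmented IPCW estimator that uses $P_{jk}(s,t)$ to predict the outcome of a subject censored in state $j$ at time $s$. He split its distance from the efficiency bound into two terms, one for the ignored history and one for the error of this Markov surrogate, and proposed a correction for the first. In his simulations, the Aalen--Johansen was never less precise than the IPCW estimator with Kaplan--Meier weights.

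We ask how much damage the second term can do. A poor working model can make an augmentation counterproductive, which is why \citet{maltzahn2026}, among others, rescale the augmentation by least squares. But $P$ is not an arbitrary working model. It is computed from the true law, and it reproduces every occupation probability and every marginal transition rate. It is not evident that such a prediction can be badly wrong, or how the transition diagram restricts its error.

The question turns out to be one about repeated averaging. On an atomless probability space, successive conditional expectations can carry a bounded random variable arbitrarily close to any other with the same distribution \citep{cherny2007,komisarski2017}. In physical terms, two bodies cut into $N$ pieces each can exchange temperatures by thermal contact, up to an error of order $N^{-1/2}$ \citep{mishchenko2017}. \citet{fritz2025} prove that this countercurrent scheme is optimal among pairwise equilibrations of fixed tanks. In our problem the number of groups at any one time is limited by the number of states, but their membership can change freely. The preceding results give no upper bound in this setting, and the fixed-tank rate can be beaten exponentially.

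We obtain three results. First, the worst-case variance ratio reduces exactly to one constant of the diagram, and the Aalen--Johansen dominates the IPCW only when the surrogate is automatically correct. Second, we find the sharp orders of this constant's distance from $4$, and of the worst error of Markov-based variances, as the number of states grows. Third, we solve the illness--death model exactly. To our knowledge, no sharp comparison of these variances was previously available.

\section{Aalen--Johansen against IPCW}

\subsection{Observed data and three variances}

A diagram is a directed graph of the permitted transitions. A state is transient if an arrow leaves it and absorbing otherwise, and $m$ denotes the number of transient states. Fix a diagram, a time $t>0$ and a target state $k$ that is not isolated. Write $Z=I\{Y(t)=k\}$ and $\sigma^2=\var(Z)$. Call a law of $Y$ admissible if its paths are right-continuous step functions that follow the arrows, $\Lambda(t)$ is finite and $\sigma^2>0$. The initial distribution is unrestricted.

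Independent subjects are followed until the earlier of the absorption time $D$ and a censoring time $C$ independent of $Y$. The survival function $G$ of $C$ is continuous, with $G(0)=1$ and $\alpha=1-G(t)\in(0,1)$. Throughout, the IPCW estimator uses the Kaplan--Meier estimator of $G$. When $k$ is the only absorbing state, it is one minus the ordinary Kaplan--Meier estimator of survival \citep{satten2001}.

Let $V_{\AJ}$ and $V_{\IP}$ be the asymptotic variances of the two estimators. Let $V_{\MK}$ be the asymptotic variance that the Aalen--Johansen would have under the Markov process with the same $p(0)$ and $\Lambda$. This is the quantity targeted by a Markov-based standard error. With $F(s)=P_{Y(s),k}(s,t)$ denoting the Markov prediction, put
\begin{gather*}
 e_{\AJ}(s)=E[\{Z-F(s)\}^2],\qquad e_{\MK}(s)=E[F(s)\{1-F(s)\}],\\
 e_{\IP}(s)=\pr(D>s)\var(Z\mid D>s).
\end{gather*}
The known influence functions, recalled in Appendix~A, give each variance the form
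\begin{equation}\label{eq:var}
 V_\bullet=\sigma^2+\int_0^t e_\bullet(s)\dd\{1/G(s)\}.
\end{equation}

\subsection{A sharp comparison}

The comparison rests on two constants that do not involve censoring.

\begin{definition}
For a given diagram and target, $\kappa$ and $\beta$ are the smallest constants such that every admissible law satisfies
\[
 e_{\AJ}(0)\le\kappa\,e_{\IP}(0),\qquad e_{\AJ}(0)\le\beta\,e_{\MK}(0).
\]
\end{definition}

\begin{theorem}\label{thm:reduce}
For every diagram and target,
\begin{itemize}
\item[(i)] for each fixed $G$, the supremum of $V_{\AJ}/V_{\IP}$ over admissible laws is $1+(\kappa-1)\alpha$;
\item[(ii)] the supremum of $V_{\AJ}/V_{\MK}$ over admissible laws and $G$ is $\beta$;
\item[(iii)] $1\le\kappa\le4-8/(\beta+2)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~A. The suprema are approached when nearly all censoring before $t$ precedes the transitions, so that the prediction must bridge the whole evolution of the process.

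\subsection{Interpretation and implications}

Theorem~\ref{thm:reduce} gives the universal guarantee $V_{\AJ}\le(1+3\alpha)V_{\IP}$. It also shows that the Aalen--Johansen is at least as efficient as the IPCW under every law exactly when $\kappa=1$.

This already fails in the illness--death model, whose arrows are $0\to1$, $0\to2$ and $1\to2$. Take $k=2$ and three equally likely types of subject. The first stays in $0$, the second stays in $1$, and the third moves from $0$ to $1$ and then to $2$ at two fixed times. Then $P_{12}(0,t)=1/2$ and $P_{02}(0,t)=1/4$, whereas the true probabilities of death from $1$ and from $0$ are $0$ and $1/2$. The surrogate ranks the two states in the wrong order, and
\begin{equation}\label{eq:example}
 \frac{e_{\AJ}(0)}{e_{\IP}(0)}=\frac{\{(1/4)^2+(1/2)^2+(3/4)^2\}/3}{2/9}=\frac{21}{16}.
\end{equation}
Such a two-step path is the only obstruction to dominance.

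\begin{proposition}\label{prop:dom}
If the diagram contains a path $i\to j\to l$ with $k\in\{j,l\}$, where $l=i$ is allowed, then $\kappa\ge21/16$. Otherwise $F(s)=E\{Z\mid Y(s)\}$ under every admissible law, and $\kappa=1$.
\end{proposition}

Appendix~B gives the proof.

\section{Dependence on the number of states}\label{sec:states}

A value of $\kappa$ near $4$ requires $F(0)$ to be close to $1-Z$: the Markov prediction must be nearly certain and nearly always wrong. We now determine how many states this takes. The \emph{progressive chain} is the diagram $0\to1\to\cdots\to m$ with target $k=m$. The \emph{chain with recovery} has the same target and the additional arrows $j+1\to j$ for $0\le j\le m-2$. In both, the competitor is the ordinary Kaplan--Meier estimator.

\begin{theorem}\label{thm:main}
Let $m\ge2$.
\begin{itemize}
\item[(i)] There is an absolute constant $c_*$ such that $\beta\le c_*2^m$ for every diagram with $m$ transient states and every target. For the chain with recovery,
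\[
 \beta\ge2^{m-2},\qquad \kappa\ge\{1+\exp(-2^{3-m})\}^2.
\]
\item[(ii)] For every diagram with $m$ transient states and no directed cycle, and every target, $\beta\le3+6(2m)^{1/2}$. For the progressive chain, with $\eta=\{2\pi(m-1)\}^{-1/2}$,
\[
 \beta\ge(1-\eta)^2/\eta,\qquad\kappa\ge4(1-\eta)^2.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Outline of the proof]
The full argument is in Appendix~C. On a fine time grid, $F(0)$ is obtained from $Z$ by moving backward in time and averaging within the current states at each step. The variance lost in this averaging is $e_{\MK}(0)$, and the mean squared displacement is $e_{\AJ}(0)$.

For the upper bound in (i), we bound the probability that a subject's value crosses an interval by the variance lost there. Until enough variance has been lost, one state keeps its value near a fixed point of the interval. A crossing must pass through the two subintervals beside that point, each of which contains the values of one state fewer. Each step of the resulting induction costs a factor close to two.

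The lower bound reverses this reasoning. Two groups exchange members through an intermediate state, which halves the mixing of their values. The remaining states are reused on both sides of it, so that each additional state halves the mixing again. Without cycles such reuse is impossible, and a bound on the variation of a martingale gives (ii).
\end{proof}

Together with Theorem~\ref{thm:reduce}(iii), this determines the worst cases up to absolute constant factors:
\[
\begin{array}{lll}
 \text{all diagrams:}& \max\beta\asymp2^m,&\quad 4-\max\kappa\asymp2^{-m},\\[3pt]
 \text{diagrams without cycles:}\quad& \max\beta\asymp m^{1/2},&\quad 4-\max\kappa\asymp m^{-1/2}.
\end{array}
\]
Our value of $c_*$ is large and has not been optimized, but the lower bounds are informative for small $m$. A chain with recovery and six transient states has $\kappa>3.5$. The four-state progressive model simulated by \citet{mao2026} contains the progressive chain with $m=3$, so it has $\kappa>2$ for the probability of death.

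In the laws constructed for Theorem~\ref{thm:main}, the initial state determines $Z$. The efficiency bound $V_{\mathrm{eff}}$ of \citet{maltzahn2026} is therefore $\sigma^2$, its smallest possible value. Taking suprema over all diagrams and laws for a fixed $G$, we obtain
\begin{equation}\label{eq:universal}
 \sup\frac{V_{\AJ}}{V_{\IP}}=1+3\alpha,\qquad
 \sup\frac{V_{\AJ}}{V_{\MK}}=\sup\frac{V_{\AJ}}{V_{\mathrm{eff}}}=\frac{1+3\alpha}{1-\alpha}.
\end{equation}
Along the extremal sequence, nearly every censored subject is still in its initial state. The history term of \citet[Proposition~4]{mao2026} thus tends to zero, and the entire loss comes from the surrogate. A correction aimed at the history term alone cannot improve \eqref{eq:universal}.

\section{The exact constant for the illness--death model}

In the illness--death model, Proposition~\ref{prop:dom} gives $\kappa=1$ for $k=0$. The other two targets share one constant.

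\begin{theorem}\label{thm:id}
In the illness--death model with $k=1$ or $k=2$,
\begin{equation}\label{eq:id}
 \kappa=1+\sup_{x>0,\ 0\le z\le x/(1+x)}\frac{(1-e^{-x})^2-z^2}{(1-z)(x-z)}.
\end{equation}
\end{theorem}

The proof is in Appendix~D. Numerical evaluation of \eqref{eq:id} gives $\kappa\approx1.7085$, at $x\approx1.555$ and $z\approx0.53$. When $\alpha=1/2$, estimating overall survival through the illness--death model can therefore raise the variance by about $35\%$ over the Kaplan--Meier estimator, and by no more.

The worst case has a simple form. About $34\%$ of the subjects fall ill early and survive, $53\%$ fall ill late and die almost at once, and the rest stay well until just before $t$. The Markov model pools the two kinds of illness and assigns much of the mortality of the second group to the first.

These extremal laws are deliberately severe, and they do not contradict the gains seen in the simulations of \citet{mao2026}. They show that those gains depend on the law of the process and are not guaranteed by the form of the estimator.

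\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:reduce}}

We first derive \eqref{eq:var}. Let $\Lambda_C=-\log G$, and let $M^C$ be the censoring martingale, whose compensator is $\int I(C\wedge D\ge s)\dd\Lambda_C(s)$. The inverse weight $I(C\ge D\wedge t)/G(D\wedge t)$ equals $1-\int_0^tG^{-1}\dd M^C$. Hence \citet[Proposition~2]{mao2026} states that, when $\Lambda(t)$ is finite, the Aalen--Johansen has influence function
\[
 Z-p_k(t)-\int_0^t\frac{Z-P_{Y(s-),k}(s,t)}{G(s)}\dd M^C(s).
\]
The IPCW estimator with Kaplan--Meier weights has the same influence function with the prediction replaced by $E(Z\mid D\ge s)$ \citep{robins1992,bang2000}. Given the path of $Y$, the integral has mean zero, and its variance is the integral of the squared numerator against $I(D\ge s)\dd\{1/G(s)\}$. Since $G$ is continuous and $F(s)=Z$ for $s\ge D$, this gives \eqref{eq:var} for the two estimators.

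Let $Y^*$ be the Markov process with initial distribution $p(0)$ and cumulative intensity $\Lambda$. The occupation probabilities of $Y$ and $Y^*$ solve the same forward equation, so they agree, and so do the mean transition counts. For $Y^*$, the prediction is the conditional mean of the outcome, and its mean squared error is $e_{\MK}(s)$. This gives \eqref{eq:var} for $V_{\MK}$.

Next we note three facts about $\kappa$ and $\beta$. First, their defining inequalities hold at every $s<t$, by rescaling $[s,t]$ to $[0,t]$. Second, conditioning on $D>0$ leaves $\Lambda$ unchanged and multiplies the three quantities $e_\bullet(0)$ by a common factor. It therefore suffices to consider laws that start in transient states, for which $e_{\IP}(0)=\sigma^2$. Third, $\kappa,\beta\ge1$. Indeed, take an arrow $j\to l$ with $k\in\{j,l\}$, start everyone in $j$ and move half to $l$; then each $e_\bullet(0)$ is $1/4$.

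Put $w=\alpha/(1-\alpha)$ and $U=V_{\IP}-\sigma^2$. Because $e_{\IP}(s)\le\sigma^2$, we have $U\le w\sigma^2$. Thus
\[
 \frac{V_{\AJ}}{V_{\IP}}\le\frac{\sigma^2+\kappa U}{\sigma^2+U}\le1+(\kappa-1)\alpha,
 \qquad V_{\AJ}\le\beta V_{\MK}.
\]
Conversely, take a law that starts in transient states. Hold each subject in its initial state until $t-\varepsilon$, and run the original process, rescaled, on $[t-\varepsilon,t]$. As $\varepsilon\to0$,
\begin{equation}\label{eq:hold}
 V_\bullet\to\sigma^2+w\,e_\bullet(0).
\end{equation}
Optimizing over the law proves (i), and letting $w\to\infty$ as well proves (ii).

For (iii), $E\{F(0)\}=E(Z)$ implies $\var\{F(0)\}=\sigma^2-e_{\MK}(0)$. Hence
\[
 e_{\AJ}(0)=\var\{Z-F(0)\}\le4\sigma^2-2e_{\MK}(0)\le4\sigma^2-2e_{\AJ}(0)/\beta,
\]
so that $\kappa\le4\beta/(\beta+2)$.

For later use, the upper bounds in \eqref{eq:universal} follow from (i), (iii), $V_{\AJ}\le(1+4w)\sigma^2$ and $V_{\MK},V_{\mathrm{eff}}\ge\sigma^2$. Equality follows by applying \eqref{eq:hold} to the laws of Appendix~C.4. For these, $\sigma^2=1/4$, while $e_{\AJ}(0)\to1$ and $e_{\MK}(0)\to0$ as $m\to\infty$.

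\section{Proof of Proposition~\ref{prop:dom}}

Suppose the path exists. If $k=l$ is transient, then $k$ is also the middle state of a two-step path. We may therefore assume that either $k=l$ is absorbing or $k=j$. The first case is \eqref{eq:example}. In the second, take three equally likely types: one stays in $i$, one moves from $i$ to $j$ at time $t/3$ and stays there, and one starts in $j$ and moves to $l$ at time $2t/3$. Then $P_{jj}(0,t)=1/2$ and $P_{ij}(0,t)=1/4$, and only the second type has $Z=1$. The ratio is again \eqref{eq:example}.

If there is no such path, either no arrow enters $k$, or $k$ is absorbing and no arrow enters any of its predecessors. A state $j$ with no incoming arrow is occupied at time $u\ge s$ only by subjects who were there at $s$. When $p_j(s)>0$, this gives $P_{jj}(s,u)=p_j(u)/p_j(s)$, which is the true probability of staying in $j$. In the first case we take $j=k$, and no other state can reach $k$. In the second, $k$ can be reached only by a direct jump from such a $j$, and
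\[
 P_{jk}(s,t)=\int_{(s,t]}P_{jj}(s,u-)\dd\Lambda_{jk}(u)=\frac{E\{N_{jk}(t)-N_{jk}(s)\}}{p_j(s)}=E\{Z\mid Y(s)=j\}.
\]
In both cases $e_{\AJ}(0)=E[\var\{Z\mid Y(0)\}]\le e_{\IP}(0)$.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The surrogate as an iterated conditional expectation}

For a grid $0=s_0<\cdots<s_N=t$, write $Y_i=Y(s_i)$ and define
\begin{equation}\label{eq:iter}
 F_N=Z,\qquad F_i=E(F_{i+1}\mid Y_i)\quad(i=N-1,\ldots,0).
\end{equation}
This sequence is generally not a martingale. The next lemma is a version of the product representation of \citet{overgaard2019}; we prove it under our assumptions.

\begin{lemma}\label{lem:grid}
As the mesh of the grid tends to zero, $E|F_0-F(0)|\to0$.
\end{lemma}

\begin{proof}
Let $\mu_i$ be the law of $(Y_i,Y_{i+1})$ and $n_i$ the number of jumps in $(s_i,s_{i+1}]$. Define $\mu_i^*$ and $n_i^*$ likewise for the process $Y^*$ of Appendix~A. When $n_i\le1$ and $j\ne l$, the indicator of $\{Y_i=j,Y_{i+1}=l\}$ equals the number of $j\to l$ jumps in the interval. Since $Y$ and $Y^*$ have the same mean transition counts and marginals,
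\[
 \|\mu_i-\mu_i^*\|_1\le4E\{n_iI(n_i\ge2)+n_i^*I(n_i^*\ge2)\}.
\]
The sum over $i$ tends to zero by dominated convergence, because the total numbers of jumps are integrable. The functions $j\mapsto P_{jk}(s_i,t)$ satisfy the recursion \eqref{eq:iter} with $\mu_i^*$ in place of $\mu_i$. Hence $E|F_i-F(s_i)|\le E|F_{i+1}-F(s_{i+1})|+\|\mu_i-\mu_i^*\|_1$, and the claim follows.
\end{proof}

For the upper bounds, it thus suffices to compare $E(Z-F_0)^2$ with $e_0=E\{F_0(1-F_0)\}$ on an arbitrary grid.

\subsection{A crossing inequality and the upper bound in (i)}

For indices $u\le v$, define a measure on the real line by
\[
 \nu_{u,v}(B)=\sum_{i=u}^{v-1}E\int_B|F_{i+1}-\theta|\,I(\theta\text{ lies between }F_i\text{ and }F_{i+1})\dd\theta.
\]
It is additive over adjacent ranges of indices. If $\psi$ has a Lipschitz derivative, Taylor's formula and $E(F_{i+1}\mid F_i)=F_i$ give
\begin{equation}\label{eq:taylor}
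 E\psi(F_v)-E\psi(F_u)=\int\psi''\dd\nu_{u,v}.
\end{equation}
Taking $\psi(x)=x^2$ shows that $\nu_{0,N}$ has total mass $e_0/2$. We say that $F$ \emph{crosses} $J=(a,b)$ during $[u,v]$ if $\min_{u\le i\le v}F_i\le a$ and $\max_{u\le i\le v}F_i\ge b$.

\begin{lemma}\label{lem:cross}
There are absolute constants $c_r$ with $\sup_r2^{-r}c_r<\infty$ such that the following holds. If each $F_i$ with $u\le i<v$ has at most $r$ possible values in the open interval $J$, then
\[
 \pr(F\text{ crosses }J\text{ during }[u,v])\le c_r\,\nu_{u,v}(J)/|J|^2.
\]
\end{lemma}

\begin{proof}
We use induction on $r$. If $r=0$, a crossing contains a single step that passes over all of $J$. For that step, $\int_J|F_{i+1}-\theta|\dd\theta\ge|J|^2/2$. So we may take $c_0=2$.

Let $r\ge1$, $M=8r^2$, $h=|J|/M$ and $x_l=a+lh$. For $1\le l\le M-1$, define
\[
 \psi_l(x)=\cos^2\{\pi(x-x_l)/(2h)\}\,I(|x-x_l|<h).
\]
The sum of these functions is positive on $J$ and equals one on the \emph{core} $[x_1,x_{M-1}]$. Each vanishes outside $J$ and has $|\psi_l''|\le5/h^2$. By \eqref{eq:taylor},
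\begin{equation}\label{eq:slow}
 |E\psi_l(F_i)-E\psi_l(F_j)|\le5\nu_{j,i}(J)/h^2\qquad(j\le i).
\end{equation}

Divide $[u,v]$ into deterministic phases as follows. Set $u_0=u$. Given $u_g<v$, let $w_g=\max_lE\psi_l(F_{u_g})$. Let $u_{g+1}$ be the first index $i\in(u_g,v]$ with $5\nu_{u_g,i}(J)/h^2\ge w_g$, or $v$ if there is none. Write $\nu_g=\nu_{u_g,u_{g+1}}$.

\emph{Mass at the end of a phase.} If $u_{g+1}<v$, the stopping rule and \eqref{eq:slow} give
\begin{equation}\label{eq:end}
 \pr(F_{u_{g+1}}\text{ is in the core})\le M\{w_g+5\nu_g(J)/h^2\}\le10M\nu_g(J)/h^2.
\end{equation}

\emph{Crossings within a phase.} Let $l$ attain the maximum $w_g$. Put $J^-=(x_1,x_{l-1})$ and $J^+=(x_{l+1},x_{M-1})$, either of which may be empty. Their total length is at least $(M-4)h$.

If $w_g>0$, then \eqref{eq:slow} gives $E\psi_l(F_i)>0$ for $u_g\le i<u_{g+1}$. Each such $F_i$ therefore has a possible value in $(x_{l-1},x_{l+1})$. If $w_g=0$, then $u_{g+1}=u_g+1$ and $F_{u_g}$ has no possible value in $J$. In both cases, each $F_i$ with $u_g\le i<u_{g+1}$ has at most $r-1$ possible values in $J^-$ and at most $r-1$ in $J^+$.

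Let $\rho_g$ be the probability of crossing $(x_1,x_{M-1})$ during $[u_g,u_{g+1}]$. Such a path crosses both subintervals, so the induction hypothesis gives $\rho_g|J^\pm|^2\le c_{r-1}\nu_g(J^\pm)$. Adding these two inequalities yields
\begin{equation}\label{eq:within}
 \rho_g(M-4)^2h^2/2\le c_{r-1}\nu_g(J).
\end{equation}

\emph{Combining the phases.} Suppose a path crosses $J$ and lies outside the core at every $u_g$ with $u<u_g<v$. List two indices that witness the crossing, together with the phase boundaries between them. At all listed indices the path is outside the core, so two consecutive ones find it on opposite sides. These two lie in a common phase. Summing \eqref{eq:end} and \eqref{eq:within} over $g$ therefore proves the inequality with
\[
 c_r=2\{1-1/(2r^2)\}^{-2}c_{r-1}+10(8r^2)^3.
\]
Both $\prod_r\{1-1/(2r^2)\}^{-2}$ and $\sum_rr^62^{-r}$ converge, so $2^{-r}c_r$ is bounded.
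\end{proof}

On an absorbing state, $F_i$ is $0$ or $1$. Hence $F_i$ has at most $m$ possible values in $(0,1)$. On the event $\{Z=0,F_0\ge x\}$, the sequence crosses $(x/2,x)$. By Lemma~\ref{lem:cross} and Fubini's theorem,
\begin{align*}
 E\{F_0^2I(Z=0)\}&=\int_0^12x\pr(Z=0,F_0\ge x)\dd x\\
 &\le8c_m\int_0^1\nu_{0,N}\{(x/2,x)\}\frac{\mathrm dx}{x}\le4(\log2)c_me_0.
\end{align*}
The same argument for $1-F_i$ bounds the contribution of $\{Z=1\}$. Thus $\beta\le6c_m\le c_*2^m$.

\subsection{The upper bound in (ii)}

We use a weighted form of the Cauchy--Schwarz bound on the variation of a bounded martingale; see \citet{mertens1977} for the unweighted problem. Let $\Delta_i=F_{i+1}-F_i$, $H_i=F_i(1-F_i)$ and $\chi_i=I(Y_{i+1}\ne Y_i)$. Then $\sum_iE\Delta_i^2=e_0$. On $[0,1]$, the function $g(x)=3x^2-2x^3$ satisfies $g(x)\ge x^2$, $1-g(x)\ge(1-x)^2$ and $|g''|\le6$. Therefore
\[
 E(Z-F_0)^2\le E|g(F_N)-g(F_0)|\le3e_0+6\sum_iE(H_i|\Delta_i|).
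\]
Given $Y_i$, the increment $\Delta_i$ has mean zero and is constant on $\{\chi_i=0\}$. It follows that $E(H_i|\Delta_i|)\le2E(\chi_iH_i|\Delta_i|)$.

Each of these expectations depends only on the law of $(Y_i,Y_{i+1})$. We may thus evaluate them under the Markov chain with the same laws of consecutive pairs. Every move of this chain follows a directed path in the diagram. In the absence of cycles it leaves each transient state at most once, so $\sum_i\chi_i\le m$. Under this chain, $F_i$ is a martingale and $H_i$ is a supermartingale in $[0,1/4]$ with $E(H_0)=e_0$. The maximal inequality gives
\[
 E\max_iH_i^2\le\int_0^{1/4}2x\,(e_0/x)\dd x=e_0/2.
\]
By Cauchy--Schwarz, $\sum_iE(\chi_iH_i|\Delta_i|)\le(me_0/2)^{1/2}e_0^{1/2}$. Hence $\beta\le3+6(2m)^{1/2}$.

\subsection{The lower bounds in (i)}

We build the process backward in time on $[0,1]$ with Lebesgue measure, denoted by $|\cdot|$. A configuration is a partition into an ordered list of cells, each carrying a value. A \emph{pour} moves a subset of a cell into a neighbouring cell, or into a new cell inserted beside it. The receiving cell takes the mass-weighted mean of the values it now contains, the giving cell keeps its value, and empty cells are deleted. A pour is thus one step of \eqref{eq:iter}.

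Any finite sequence of pours with at most $m$ cells at a time can be realized on the chain with recovery. Place the cells in the states $0,\ldots,m-1$ in their listed order. Moving a whole cell to an adjacent empty state changes no value, and such moves connect any two order-preserving placements. Each pour can therefore be made between adjacent states. Performing all moves in reverse, at distinct fixed times, gives a process with finite $\Lambda(t)$ whose $F(0)$ is the final assignment of values.

The next lemma reuses cells recursively, in the manner of the storage scheme of \citet{bennett1989}.

\begin{lemma}\label{lem:swap}
Let $A$ and $B$ be neighbouring cells with values $a\ge b$. Let $A'\subset A$ and $B'\subset B$ have common mass $x$, where $0<x<\min(|A|,|B|)$. For each integer $r\ge0$ and each $\lambda>2^{-r}$, there is a finite sequence of pours whose net effect on the partition is to interchange $A'$ and $B'$. It involves only the two cells and at most $r$ temporary cells at a time between them. The final values are $a-Q/|A|$ and $b+Q/|B|$, where
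\[
 0\le Q\le\lambda x(a-b).
\]
\end{lemma}

\begin{proof}
Pours keep the values in $[b,a]$ and preserve their integral, so only the upper bound on the transfer $Q$ needs proof. For $r=0$, pour $A'$ into $B$, whose value becomes some $b'\ge b$, and then pour $B'$ into $A$. This gives $Q=x(a-b')\le x(a-b)$.

For $r\ge1$, choose $\lambda'\in(2^{1-r},2\lambda)$ and $0<\mu<\min(|A|,|B|)-x$. Form a middle cell from a subset of $A\setminus A'$ and a subset of $B\setminus B'$, each of mass $\mu$. Its value is $(a+b)/2$. Split $A'$ and $B'$ into pieces $A_1,\ldots,A_n$ and $B_1,\ldots,B_n$ of mass $\delta=x/n<\mu$. Let $B_0$ be a piece of mass $\delta$ in the part of the middle cell that came from $A$.

In round $i=1,\ldots,n$, first interchange $A_i$ with $B_{i-1}$, which is in the middle cell. Then interchange $A_i$, now in the middle cell, with $B_i$. Both interchanges use the induction hypothesis with $r-1$ and $\lambda'$. The three masses are the same after each interchange, and for large $n$ no interchange reverses the order of two values.

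Let $a_i\ge y_i\ge b_i$ be the values at the start of round $i$. Its two transfers satisfy
\[
 Q_i\le\lambda'\delta(a_i-y_i),\qquad Q_i'\le\lambda'\delta\{y_i+Q_i/(2\mu)-b_i\}.
\]
Summing gives $\sum_i(Q_i+Q_i')\le\lambda'x\{1+\lambda'\delta/(2\mu)\}(a-b)$. The middle value never exceeds $a$, so also $\sum_i(Q_i-Q_i')\le\mu(a-b)$.

Finally, return to $B$ the part of the middle cell originally taken from it, and pour the rest, of mass $\mu$, into $A$. The partition is now as required, and
\[
 Q\le\sum_iQ_i+\mu(a-b)\le\Big[\frac{\lambda'x}{2}\Big\{1+\frac{\lambda'\delta}{2\mu}\Big\}+\frac{3\mu}{2}\Big](a-b).
\]
Taking $\mu$ small and then $n$ large completes the induction.
\end{proof}

Start with two cells of mass $1/2$, namely $A=\{Z=1\}$ with value $1$ and $B=\{Z=0\}$ with value $0$. Place $A$ in state $m-1$. In forward time, the last transition takes all of $A$ to state $m$.

Fix $\lambda>2^{2-m}$. Apply Lemma~\ref{lem:swap} $n$ times, with $r=m-2$ and $x=1/(2n)$, so as to interchange the entire contents of the two cells. For large $n$, each application multiplies the difference of their values by at least $1-2\lambda/n>0$. The final difference $\rho$ is therefore at least $(1-2\lambda/n)^n$. Now $F(0)=(1+\rho)/2$ on $\{Z=0\}$ and $F(0)=(1-\rho)/2$ on $\{Z=1\}$, so that
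\[
 e_{\AJ}(0)=(1+\rho)^2/4,\qquad e_{\MK}(0)=(1-\rho^2)/4,\qquad e_{\IP}(0)=1/4.
\]
Letting $n\to\infty$ and $\lambda\downarrow2^{2-m}$ gives $\kappa\ge\{1+\exp(-2^{3-m})\}^2$ and $\beta\ge\coth(2^{2-m})\ge2^{m-2}$.

\subsection{The lower bounds in (ii)}

This construction adapts the heat-exchange scheme cited in Section~\ref{sec:back}. Put $L=m-1$. In each of the states $1,\ldots,L$, place a mass $1/(2L)$ of subjects who never move. The other half of the population starts in $0$ and is split into $n$ equal batches. One batch after another travels to state $m$, one step at a time, at fixed times.

When a batch leaves one of the states $1,\ldots,L$, the marginal exit probability is $L/(L+n)$. During the passage of a batch, the surrogate chain started among these states thus advances a geometric number of steps with mean $L/n$, stopped at absorption. As $n\to\infty$, its total advance converges in law to a Poisson variable $S$ with mean $L$, similarly stopped. By Stirling's inequality,
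\[
 \eta_n:=E\{1-F(0)\mid Z=0\}\to\frac1L\sum_{l=1}^L\pr(S<l)=\frac{E(L-S)_+}{L}=\frac{e^{-L}L^L}{L!}\le\eta.
\]
Since $E\{F(0)\}=1/2$, we also have $E\{F(0)\mid Z=1\}=\eta_n$. Hence $E|Z-F(0)|=1-\eta_n$, which gives $e_{\AJ}(0)\ge(1-\eta_n)^2$. Moreover, $e_{\MK}(0)\le\eta_n$ and $e_{\IP}(0)=1/4$. Both bounds follow.

\section{Proof of Theorem~\ref{thm:id}}

As in Appendix~A, assume that $Y(0)\in\{0,1\}$. If $k=2$, replace $Z$ and $F$ by $1-Z$ and $1-F$, which changes none of the errors. For both targets, the prediction from state $1$ is then $f=P_{11}(0,t)$. Let $a,b,c,d$ be the probabilities that $\{Y(0),Z\}$ equals $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$, respectively. Put
\[
 \pi_1=a+b,\quad\pi_0=c+d,\quad\gamma=ad-bc,\quad h=a-\pi_1f.
\]
If $\pi_0\pi_1=0$, then $F(0)=E(Z)$ and $e_{\AJ}(0)=\sigma^2$. Assume henceforth that $\pi_0\pi_1>0$.

Because $E\{F(0)\}=E(Z)$, the difference $E\{Z\mid Y(0)\}-F(0)$ is $h/\pi_1$ in state $1$ and $-h/\pi_0$ in state $0$. Also $\var[E\{Z\mid Y(0)\}]=\gamma^2/(\pi_0\pi_1)$. Consequently,
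\begin{equation}\label{eq:table}
 \frac{e_{\AJ}(0)}{\sigma^2}-1=\frac{h^2-\gamma^2}{\pi_0\pi_1\sigma^2},\qquad
 \pi_0\pi_1\sigma^2=(a-\gamma)(d-\gamma)=(b+\gamma)(c+\gamma).
\end{equation}

We next show that
\begin{equation}\label{eq:range}
 \frac{a}{a+b}\,e^{-d/a}\le f\le\frac{a+c}{a+b+c},
\end{equation}
where the left side is zero if $a=0$. By Lemma~\ref{lem:grid}, it suffices to prove this on a grid. There the prediction from state $1$ is $\prod_iy_i/(y_i+\delta_i)$, with $y_i=\pr(Y_i=Y_{i+1}=1)$ and $\delta_i=\pr(Y_i=1,Y_{i+1}=2)$. The product is read as zero if some $y_i$ vanishes.

For the upper bound, let $T_i=\sum_{j\ge i}\delta_j$. A subject in state $1$ either stays there or dies, so $y_i\le a+c+T_{i+1}$. The $i$th factor is thus at most $(a+c+T_{i+1})/(a+c+T_i)$. These bounds telescope, and $T_0\ge b$.

For the lower bound, suppose $a>0$ and let $S_i=\pr(Y_0=Y_i=1)$, which decreases from $a+b$ to $a$. Then $y_i\ge S_{i+1}$ and $\delta_i=S_i-S_{i+1}+\delta_i'$, where $\delta_i'=\pr(Y_0=0,Y_i=1,Y_{i+1}=2)$. The $i$th factor is at least
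\[
 \frac{S_{i+1}}{S_i+\delta_i'}\ge\frac{S_{i+1}}{S_i}\exp(-\delta_i'/a).
\]
Since $\sum_i\delta_i'\le d$, this proves \eqref{eq:range}.

Let $R(x,z)$ denote the fraction in \eqref{eq:id}. If $h=0$, the excess in \eqref{eq:table} is nonpositive. If $h>0$, then \eqref{eq:range} gives $a,d>0$ and $h\le a(1-e^{-d/a})$. The excess is then at most $R(x,z)$ with
\[
 x=d/a,\qquad z=\gamma/a\le d\le x/(1+x).
\]
If $h<0$, then \eqref{eq:range} gives $b,c>0$ and $|h|\le bc/(a+b+c)\le bc/(b+c)\le b(1-e^{-c/b})$. The excess is then at most $R(x,z)$ with
\[
 x=c/b,\qquad z=-\gamma/b\le c\le x/(1+x).
\]
Negative values of $z$ need not be considered, because $R(x,z)\le R(x,0)$ for $z<0$. This proves that $\kappa$ is at most the right side of \eqref{eq:id}.

For the reverse inequality, fix $x>0$ and $0<z\le x/(1+x)$. Set $a=z/x$, $b=0$, $d=z$ and $c=1-a-d\ge0$. Let a mass $a$ stay in state $1$ throughout. Let a mass $d$ start in $0$ and pass through $1$ to $2$ in $n$ successive equal batches. Let the remaining mass $c$ start in $0$ and enter $1$ after the last batch has died. For both targets, $\gamma=az$ and $f=(1+x/n)^{-n}\to e^{-x}$. The excess in \eqref{eq:table} therefore tends to $R(x,z)$. The case $z=0$ follows by continuity, which completes the proof.

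\end{document}
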